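# A Short Convergence Proof for Zeroth-Order Stochastic Frank-Wolfe with Double Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main convergence theorem of Ye, Huang, Di and Chang (2025) for zeroth-order Frank-Wolfe optimization of convex finite sums. One identity splits the error of their gradient estimator into a contracting part and two small remainders, and one application of Jensen's inequality turns it into a variance recursion. A one-line induction then gives the rate, with smaller constants. The printed theorem is false without a normalization of its smoothing radius, as we show by example. Our bound covers the normalized radius and the printed one, and implies the printed inequality in every case that the original argument covers. The same recursion proves the non-convex theorem and lowers the leading term of its query complexity from $d^{3/2}\sqrt n/\varepsilon^2$ to $d\sqrt n/\varepsilon^2$.

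## 1. Introduction

We consider the minimization of an average of smooth functions over a convex set $\mathcal X\subset\mathbb R^d$:

$$
\min_{x\in\mathcal X} f(x):=\frac1n\sum_{i=1}^n f_i(x). \tag{1}
$$

When projections are expensive and gradients are unavailable, one can combine the Frank-Wolfe algorithm (Frank and Wolfe 1956) with finite differences along random directions (Balasubramanian and Ghadimi 2018, Sahu et al. 2019, Huang et al. 2020). Both the directions and the sampled components then contribute variance.

Ye et al. (2025) control the two variances with an estimator that has two branches. With probability $p$, it is refreshed along a few Gaussian directions, in the spirit of SEGA (Hanzely et al. 2018). Otherwise it follows a sampled gradient difference, as in SARAH and PAGE (Nguyen et al. 2017, Li et al. 2021). Their main result, Theorem 1 of that paper, gives $\mathcal O(d\sqrt n/\varepsilon)$ function queries for convex $f$.

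Two things make its proof long. First, each branch gets its own error recursion. The difference branch does not contract, so its recursion has an expansion factor that must be tuned against the other branch. Second, the final recursion is passed to an outside lemma on two-phase step sizes.

Both steps can be removed. We average over the branches before estimating any cross term, which gives the exact contraction factor at once. A refresh also lags behind the moving gradient, but only with probability $p$, so this lag can be set aside with the finite-difference error. Finally, after a multiple of the step size is subtracted, the Lyapunov function contracts at every iteration of either phase.

### 1.1. Related Work

**Table 1.** Ingredients of the two proofs of the convex theorem.

| Step | Ye et al. (2025) | This paper |
|---|---|---|
| Gaussian moments | Quoted from Magnus (1978) and Nesterov and Spokoiny (2017) | Two chi-square moments |
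| Finite-difference error | Estimated in each branch | One pathwise bound |
| Variance recursion | Two branch recursions, three weighted Young inequalities, and a recombination | One identity and one Jensen inequality |
| Final rate | Quoted from Stich (2019) | One-line induction |

Beznosikov et al. (2024) analyze the first-order counterpart of the method, with the same type of Lyapunov function and step size. Nazykov et al. (2024) extend that analysis to any estimator satisfying a variance recursion, and Nandhan et al. (2026) add boosting and horizon-free step sizes. These general theorems assume the recursion, which is the main thing to prove here.

Veprikov et al. (2024) study a coordinate-wise zeroth-order estimator without a difference branch. Their Lemma 1 also bounds the error by a contraction, a gradient drift and a finite-difference term.

We know of no proof of the theorem other than the original one. We keep its Lyapunov function and its overall plan, which couples a descent inequality with a variance recursion. Our Lemmas 1 and 2 are standard, and versions of them appear there too. The closing induction adapts the classical Frank-Wolfe induction (Jaggi 2013) and is an argument of Chung's type (Chung 1954, Jiang et al. 2024). What we add is the joint treatment of the branches in Lemma 3, and the observation that this induction suffices.

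### 1.2. Contributions

- **A short proof of the convex theorem.** The proof quotes no convergence result. It removes the prefactor $2^8(d+b+1)/(pb)$ from the exponential term and reduces the leading constant from $792$ to $104$.
- **A precise statement.** The printed smoothing radius lacks a factor $1/\widehat L$. Also, $L$-smoothness must mean a Lipschitz gradient, as it does in the original proof. Appendix A shows that the theorem fails if either point is ignored.
- **The non-convex theorem from the same lemmas.** We obtain it for every constant step size. A smaller step then saves a factor $\sqrt d$ in the leading term of the query complexity.

## 2. Preliminary

### 2.1. Notation and Assumption

Norms are Euclidean, the constants $R,L,\widehat L$ are positive, and $x^*$ is a solution of (1).

**Assumption 1.** The set $\mathcal X$ is convex and compact, with diameter at most $R$.

**Assumption 2.** The gradient $\nabla f$ is $L$-Lipschitz on $\mathcal X$.

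**Assumption 3.** Every $\nabla f_i$ is $\widehat L$-Lipschitz on $\mathbb R^d$.

**Assumption 4.** The function $f$ is convex on $\mathcal X$.

For Assumption 2, Ye et al. display only the quadratic upper bound, but their proof uses the Lipschitz form to bound $\|\nabla f(x_{t+1})-\nabla f(x_t)\|$. The upper bound implies the Lipschitz form when $f$ is convex on $\mathbb R^d$ (Nesterov 2004, Theorem 2.1.5). Example 2 shows that in general it is not enough.

The algorithm uses $b\ge1$ directions, a probability $p\in(0,1]$, and a sample size $|\mathcal S|\ge1$. We write

$$
\theta=\frac{b}{d+b+1},\qquad \rho=p\theta,\qquad K=\sqrt{\frac{p\widehat L^2}{|\mathcal S|}+4pL^2}.
$$

### 2.2. Zeroth-Order Gradient Estimate

Let $U$ have independent columns $u_1,\dots,u_b\sim\mathcal N(0,I_d)$. For a function $\phi$ and a radius $\mu>0$, define

$$
\hat\nabla\phi(x,U,\mu)=\frac1b\sum_{j=1}^b\frac{\phi(x+\mu u_j)-\phi(x-\mu u_j)}{2\mu}\,u_j,
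\qquad P=\frac{UU^\top}{b},\qquad W=\frac1b\sum_{j=1}^b\|u_j\|^3 .
$$

The following facts are proved in Appendix B.

**Lemma 1.**

*(a) We have $\mathbb EP=I$ and $\mathbb EP^2=I/\theta$. Hence $\mathbb E(I-\theta P)^2=(1-\theta)I$.*

*(b) If $\nabla\phi$ is $\widehat L$-Lipschitz on $\mathbb R^d$, then $\|\hat\nabla\phi(x,U,\mu)-P\nabla\phi(x)\|\le\widehat L\mu W/2$. Moreover, $\mathbb EW^2\le(d+6)^3$.*

### 2.3. Standard Frank-Wolfe Algorithm

Given $x_t\in\mathcal X$, a vector $g_t$ and a step size $\gamma_t\in(0,1]$, a Frank-Wolfe step makes one call to a linear minimization oracle (LMO):

$$
s_t\in\operatorname*{argmin}_{s\in\mathcal X}\langle g_t,s\rangle,\qquad x_{t+1}=x_t+\gamma_t(s_t-x_t). \tag{2}
$$

Ties are broken by a fixed measurable rule. The standard algorithm takes $g_t=\nabla f(x_t)$. In general we track

$$
e_t=g_t-\nabla f(x_t),\qquad h_t=f(x_t)-f(x^*),\qquad \operatorname{gap}(y)=\max_{x\in\mathcal X}\langle\nabla f(y),y-x\rangle .
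$$

## 3. Zeroth-Order Stochastic Frank-Wolfe Framework

### 3.1. Algorithm Description

We analyze the method of Ye et al. (2025) without changing its updates.

**Algorithm 1.** Start from $x_0\in\mathcal X$ and $g_0=\hat\nabla f(x_0,U_0,\mu_0)$. For $t=0,1,\dots$:

1. Compute $x_{t+1}$ by (2).
2. Draw a fresh Gaussian matrix $U$ and, independently, a sample $\mathcal S_t$ of $|\mathcal S|$ uniform indices with replacement. Put $f_{\mathcal S_t}=|\mathcal S|^{-1}\sum_{i\in\mathcal S_t}f_i$.
3. Using an independent coin, set

$$
g_{t+1}=
\begin{cases}
g_t+\theta\big(\hat\nabla f(x_{t+1},U,\mu_{t+1})-Pg_t\big)&\text{with probability }p,\\[2pt]
g_t+\hat\nabla f_{\mathcal S_t}(x_{t+1},U,\mu_{t+1})-\hat\nabla f_{\mathcal S_t}(x_t,U,\mu_{t+1})&\text{with probability }1-p.
\end{cases} \tag{3}
$$

The expected number of queries to the $f_i$ in $T$ iterations is

$$
Q\le 2bn+2b\,(pn+2|\mathcal S|)\,T. \tag{4}
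$$

All expectations below are conditional on $g_0$, which may be any vector. We write $\mathbb E_t$ for expectation given the history up to $(x_t,g_t)$. This history determines $x_{t+1}$.

### 3.2. Convergence Analysis

#### 3.2.1. Convergence Analysis for Convex Objective

**Theorem 1.** *Suppose that Assumptions 1–4 hold, and define*

$$
\Psi_t=h_t+\frac2K\|e_t\|^2 .
$$

*Fix an integer $T\ge1$ and a number $\kappa>0$. With $a=8/\rho$ and $t_0=\lceil T/2\rceil$, run Algorithm 1 with*

$$
\gamma_t=
\begin{cases}
1/a&\text{if }T\le a\text{ or }t<t_0,\\
2/(2a+t-t_0)&\text{otherwise,}
\end{cases}
\qquad\quad
0<\mu_t\le\frac{\kappa}{\widehat L}\cdot\frac{KR\gamma_t}{(d+6)^{3/2}}. \tag{5}
$$

*Then, for every $N\ge T$,*

$$
\mathbb E\Psi_N\le\Psi_0\,e^{-\rho T/16}+(40+64\kappa^2)\,\frac{KR^2}{\rho T}. \tag{6}
$$

Theorem 1 of Ye et al. has the same $\Psi_t$ and $\gamma_t$. In our notation its conclusion is

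$$
\mathbb E\Psi_{T+1}\le\frac{256}{\rho}\,\Psi_0\,e^{-\rho T/16}+\Big(\frac{792K}{\rho}+18L\Big)\frac{R^2}{T}. \tag{7}
$$

Thus (6) implies (7) for every $\kappa\le3$.

The radius printed there is $\mu_t=KR\gamma_t/(d+6)^{3/2}$, which corresponds to $\kappa=\widehat L$. Substituting it in the original proof produces a term $16\widehat L^2KR^2\gamma_t^2/\rho$, from which the factor $\widehat L^2$ is then dropped. That step is valid for the normalized radius $\kappa=1$, and for the printed radius when $\widehat L\le1$. Our theorem gives:

- inequality (7) with the normalized radius, for every $\widehat L$;
- inequality (7) with the printed radius, for $\widehat L\le3$;
- inequality (6) with the printed radius and the constant $40+64\widehat L^2$, for every $\widehat L$.

With the printed radius and unrestricted $\widehat L$, inequality (7) is false (Example 1).

**Corollary 1.** *In Theorem 1 with $\kappa=1$, we have $\mathbb Eh_T\le\varepsilon$ after*

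$$
T=\left\lceil\frac{16}{\rho}\log\Big(2+\frac{2\Psi_0}{\varepsilon}\Big)+\frac{208KR^2}{\rho\varepsilon}\right\rceil
$$

*LMO calls. For $p=1/n$, $|\mathcal S|=1$ and $b\le d$, this costs*

$$
Q=\mathcal O\left(dn\log\Big(2+\frac{\Psi_0}{\varepsilon}\Big)+\frac{d\sqrt n\,R^2\sqrt{\widehat L^2+L^2}}{\varepsilon}\right).
$$

**Proof:** This $T$ makes each term of (6) at most $\varepsilon/2$. For the stated parameters, $1/\rho\le3dn/b$ and $K^2=(\widehat L^2+4L^2)/n$, while (4) gives $Q\le2bn+6bT$. $\square$

#### 3.2.2. Convergence Analysis for Non-Convex Objective

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Run Algorithm 1 with $\gamma_t=\gamma\in(0,1]$ and $\mu_t=R\gamma\sqrt{p/(|\mathcal S|(d+6)^3)}$. Then, for every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\operatorname{gap}(x_t)\le\frac{h_0}{\gamma T}+\frac{4R\|e_0\|}{\rho T}+\Big(B+\frac L2\Big)R^2\gamma,
\qquad B=\frac1\theta\sqrt{\frac{16L^2}{p}+\frac{12\widehat L^2}{p|\mathcal S|}}. \tag{8}
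$$

Taking $\gamma=1/\sqrt T$ gives Theorem 2 of Ye et al., with the same radius and with their constants $8,32,40$ replaced by $4,16,12$. A smaller step balances the terms of (8) better.

**Corollary 2.** *In Theorem 2, take $p=1/n$, $|\mathcal S|=1$, $b\le d$ and $\gamma=(\theta\sqrt p/T)^{1/2}$. The left side of (8) can be made at most $\varepsilon$ with*

$$
Q=\mathcal O\left(bn+\frac{dnR\|e_0\|}{\varepsilon}+\frac{d\sqrt n\,(h_0+\widehat LR^2)^2}{\varepsilon^2}\right).
$$

**Proof:** Assumption 2 holds with $L=\widehat L$, and then $B+L/2\le6\widehat L/(\theta\sqrt p)$. So the right side of (8) is at most

$$
\frac{h_0+6\widehat LR^2}{(\theta\sqrt p\,T)^{1/2}}+\frac{4R\|e_0\|}{\rho T}.
$$

Choose the least $T$ that makes both terms at most $\varepsilon/2$, and use $1/\theta\le3d/b$ and $Q\le2bn+6bT$. $\square$

The leading order $d\sqrt n/\varepsilon^2$ matches that of Huang et al. (2020). For $b=1$, an iteration here uses at most six queries in expectation.

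## 4. Main Proof

### 4.1. Proof of Theorem 1

We start from the usual descent inequality, proved in Appendix C.

**Lemma 2.** *Under Assumptions 1 and 2, the step (2) satisfies*

$$
h_{t+1}\le h_t-\gamma_t\operatorname{gap}(x_t)+R\gamma_t\|e_t\|+\frac L2R^2\gamma_t^2 .
$$

The next lemma is the only place where the estimator enters.

**Lemma 3.** *Let $\beta_t=\widehat L(d+6)^{3/2}\mu_t$. Under Assumptions 1–3,*

$$
\mathbb E_t\|e_{t+1}\|^2\le\Big(1-\frac\rho2\Big)\|e_t\|^2+\frac2\rho\big(K^2R^2\gamma_t^2+2\beta_{t+1}^2\big).
$$

**Proof:** Put $\delta=R\gamma_t$, so that $\|x_{t+1}-x_t\|\le\delta$, and let

$$
\Delta=\nabla f(x_{t+1})-\nabla f(x_t),\qquad \Delta_{\mathcal S}=\nabla f_{\mathcal S_t}(x_{t+1})-\nabla f_{\mathcal S_t}(x_t).
$$

Then $\|\Delta\|\le L\delta$, and $\Delta_{\mathcal S}$ averages $|\mathcal S|$ independent vectors of mean $\Delta$ and norm at most $\widehat L\delta$. Since $P$ is independent of $\Delta_{\mathcal S}$, Lemma 1(a) shows that $P\Delta_{\mathcal S}-\Delta$ has mean zero and

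$$
\mathbb E_t\|P\Delta_{\mathcal S}-\Delta\|^2\le\frac1\theta\,\mathbb E_t\|\Delta_{\mathcal S}\|^2\le\frac p\rho\Big(L^2+\frac{\widehat L^2}{|\mathcal S|}\Big)\delta^2=:V.
$$

Replace each $\hat\nabla$ in (3) by $P\nabla$. Either branch needs at most two replacements, so by Lemma 1(b) the remainder $r$ satisfies $\|r\|\le\widehat L\mu_{t+1}W$. Subtracting $\nabla f(x_{t+1})$ gives the identity

$$
e_{t+1}=Z+Y+r,\qquad
(Z,Y)=
\begin{cases}
\big((I-\theta P)e_t,\ -(I-\theta P)\Delta\big)&\text{with probability }p,\\[2pt]
\big(e_t+P\Delta_{\mathcal S}-\Delta,\ 0\big)&\text{with probability }1-p.
\end{cases}
$$

As $p(1-\theta)+(1-p)=1-\rho$, Lemma 1 yields

$$
\mathbb E_t\|Z\|^2\le(1-\rho)\|e_t\|^2+V,\qquad \mathbb E_t\|Y\|^2\le pL^2\delta^2,\qquad \mathbb E_t\|r\|^2\le\beta_{t+1}^2 .
$$

Jensen's inequality with weights $1-\rho/2,\ \rho/4,\ \rho/4$ gives

$$
\|Z+Y+r\|^2\le\frac{\|Z\|^2}{1-\rho/2}+\frac4\rho\|Y\|^2+\frac4\rho\|r\|^2 .
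$$

Take expectations, and use $1-\rho\le(1-\rho/2)^2$ and $1-\rho/2\ge1/2$:

$$
\mathbb E_t\|e_{t+1}\|^2\le\Big(1-\frac\rho2\Big)\|e_t\|^2+\frac{2p}{\rho}\Big(\frac{\widehat L^2}{|\mathcal S|}+3L^2\Big)\delta^2+\frac4\rho\beta_{t+1}^2 .
$$

The middle term is at most $2K^2\delta^2/\rho$. $\square$

**Proof of Theorem 1:** In (5), $\gamma_{t+1}$ equals either $\gamma_t$ or $\gamma_t/(1+\gamma_t/2)$. Hence

$$
\gamma_t(1-\gamma_t/2)\le\gamma_{t+1}\le\gamma_t\le\rho/4, \tag{9}
$$

and $\beta_{t+1}\le\kappa KR\gamma_t$. Convexity gives $\operatorname{gap}(x_t)\ge h_t$. We also have $L\le K/\rho$ and

$$
R\gamma_t\|e_t\|\le\frac\rho4\cdot\frac2K\|e_t\|^2+\frac{K}{2\rho}R^2\gamma_t^2 .
$$

Add Lemma 2 to $2/K$ times Lemma 3. With $c=(5+8\kappa^2)KR^2/\rho$, we obtain

$$
\mathbb E_t\Psi_{t+1}\le(1-\gamma_t)h_t+\Big(1-\frac\rho4\Big)\frac2K\|e_t\|^2+c\gamma_t^2\le(1-\gamma_t)\Psi_t+c\gamma_t^2 .
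$$

By (9), $2c\gamma_{t+1}\ge2c\gamma_t-c\gamma_t^2$. Subtracting gives

$$
\mathbb E\Psi_{t+1}-2c\gamma_{t+1}\le(1-\gamma_t)\big(\mathbb E\Psi_t-2c\gamma_t\big),
$$

and therefore

$$
\mathbb E\Psi_N\le\Psi_0\prod_{t<N}(1-\gamma_t)+2c\gamma_N . \tag{10}
$$

Let $N\ge T$. The first $t_0$ factors equal $1-\rho/8$, so the product is at most $e^{-\rho T/16}$. Also $\gamma_N\le4/T$: if $T\le a$ then $\gamma_N=1/a\le1/T$, and otherwise $2a+N-t_0\ge T/2$. Thus the last term of (10) is at most $8c/T$, which proves (6). $\square$

### 4.2. Proof of Theorem 2

Here $\beta_t^2=p\widehat L^2R^2\gamma^2/|\mathcal S|$, so Lemma 3 reads

$$
\mathbb E_t\|e_{t+1}\|^2\le\Big(1-\frac\rho2\Big)\|e_t\|^2+\frac\rho2\,(BR\gamma)^2 .
$$

By induction, $\mathbb E\|e_t\|^2\le(1-\rho/2)^t\|e_0\|^2+(BR\gamma)^2$. Taking square roots gives $\mathbb E\|e_t\|\le(1-\rho/4)^t\|e_0\|+BR\gamma$. Now sum Lemma 2 over $t<T$ and use $h_T\ge0$:

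$$
\gamma\sum_{t<T}\mathbb E\operatorname{gap}(x_t)\le h_0+\frac{4R\gamma}{\rho}\|e_0\|+T\Big(B+\frac L2\Big)R^2\gamma^2 .
$$

Division by $\gamma T$ gives (8). $\square$

## 5. Conclusion

Both convergence theorems follow from one decomposition of the estimator error and the usual descent inequality. The convex argument uses the step sizes only through (9) until its last paragraph. Hence (10) also holds for other schedules, such as the horizon-free choice $\gamma_t=2/(t+8/\rho)$.

## Appendix A. Examples for the Statement of Theorem 1

These examples are not used in the proofs.

**Example 1 (the printed radius).** Take $d=b=n=|\mathcal S|=p=1$, $\mathcal X=[1,2]$, $x_0=x^*=1$, and $f(x)=\lambda\sqrt{1+x^2}$. Assumptions 1–4 hold with $R=1$ and $L=\widehat L=\lambda$. Thus $\rho=1/3$ and $K=\sqrt5\,\lambda$, and the printed radius is $\mu_t=\sqrt5\,\lambda\gamma_t/7^{3/2}$. Fix $T=10^5$ and let $\lambda\to\infty$.

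Since $f$ is even and $\lambda$-Lipschitz, every $x\in\mathcal X$ satisfies

$$
|\hat\nabla f(x,u,\mu_t)|=\frac{|f(\mu_tu+x)-f(\mu_tu-x)|}{2\mu_t}\,|u|\le\frac{2\lambda}{\mu_t}|u|.
$$

This bound does not depend on $\lambda$. The update is $g_{t+1}=(1-u^2/3)g_t+\frac13\hat\nabla f(x_{t+1},u,\mu_{t+1})$. So for $t\le T+1$, $|g_t|$ is bounded by a polynomial in the absolute values of the Gaussian draws, with coefficients independent of $\lambda$. Hence $g_t/\lambda\to0$ in mean square, whether or not we condition on the initial draw.

On $\mathcal X$ we have $f'\ge\lambda/\sqrt2$, with equality at $x_0$. It follows that

$$
\frac{\Psi_0}{\lambda}\to\frac1{\sqrt5},\qquad \liminf_{\lambda\to\infty}\frac{\mathbb E\Psi_{T+1}}{\lambda}\ge\frac1{\sqrt5}>0.44 .
$$

The right side of (7), divided by $\lambda$, tends to

$$
\frac{768}{\sqrt5}\,e^{-T/48}+\frac{2376\sqrt5+18}{T}<0.06 .
$$

So (7) fails for large $\lambda$.

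**Example 2 (one-sided smoothness).** Take $d=2$, $b=n=p=T=1$, $\mathcal X=[0,1]\times\{0\}$ and $x_0=0$. For an integer $\lambda\ge1$, let $|\mathcal S|=\lambda^4$ and

$$
f(y,z)=\tfrac12(y^2+z^2)-\tfrac12(y-\lambda z)^2-y .
$$

The Hessian has eigenvalues $1$ and $-\lambda^2$. So the quadratic upper bound holds with $L=1$, while $\widehat L=\lambda^2$ and $K=\sqrt5$. On $\mathcal X$ the function is linear and $\nabla f=(-1,\lambda y)$. Central differences of a quadratic are exact for every radius. Hence $e_0$, $\Psi_0$ and the right side of (7) do not depend on $\lambda$.

The first coordinate of $g_0$ is negative almost surely, so $x_1=(\gamma_0,0)$. With $v=(v_1,v_2)$ denoting the next Gaussian direction,

$$
e_1=\big(I-\tfrac14vv^\top\big)\big(e_0-(0,\lambda\gamma_0)\big).
$$

Its first coordinate $w$ equals $\lambda\gamma_0v_1v_2/4$ plus a term that does not depend on $\lambda$. The first coordinate of $\nabla f$ is constant on $\mathcal X$, so Lemma 1(a) gives $\mathbb E\|e_2\|^2\ge\frac34\mathbb Ew^2\to\infty$ as $\lambda\to\infty$. Thus (7) fails if Assumption 2 is replaced by the upper bound alone.

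## Appendix B. Proof of Lemma 1

For $u\sim\mathcal N(0,I_d)$, the chi-square moments are $\mathbb E\|u\|^4=d(d+2)$ and $\mathbb E\|u\|^6=d(d+2)(d+4)$.

(a) We have $\mathbb E\,uu^\top=I$. The matrix $\mathbb E(uu^\top)^2$ is invariant under orthogonal conjugation and has trace $d(d+2)$, so it equals $(d+2)I$. By independence of the columns,

$$
b^2\,\mathbb EP^2=b(d+2)I+b(b-1)I=b(d+b+1)I .
$$

(b) By Taylor's formula, $\phi(x\pm\mu u)$ differs from $\phi(x)\pm\mu\langle\nabla\phi(x),u\rangle$ by at most $\widehat L\mu^2\|u\|^2/2$. The central difference quotient therefore differs from $\langle\nabla\phi(x),u\rangle$ by at most $\widehat L\mu\|u\|^2/2$. Multiply by $u$ and average over the columns. Finally, convexity gives $\mathbb EW^2\le\mathbb E\|u\|^6\le(d+6)^3$. $\square$

## Appendix C. Proof of Lemma 2

Let $x\in\mathcal X$ attain the maximum in $\operatorname{gap}(x_t)$. Since $\langle g_t,s_t-x\rangle\le0$,

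$$
\langle\nabla f(x_t),s_t-x_t\rangle=-\operatorname{gap}(x_t)+\langle g_t-e_t,s_t-x\rangle\le-\operatorname{gap}(x_t)+R\|e_t\| .
$$

Insert this in $f(x_{t+1})\le f(x_t)+\gamma_t\langle\nabla f(x_t),s_t-x_t\rangle+LR^2\gamma_t^2/2$, which holds by Assumptions 1 and 2. $\square$
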